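# Generic recovery of simple Chain Event Graphs from singular manipulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Back Door theorems for the Chain Event Graph (CEG) compute the effect of a singular manipulation from probabilities in the idle system. We ask whether this computation can be reversed when only the final response is recorded. Suppose that the positions, their exits and their arrangement in levels are known, and that every position can be manipulated. We consider simple (uncoloured) CEGs with no parallel edges or one-exit positions. For almost all edge probabilities, the idle response distribution and the singular effects determine where every edge leads, the probability of every position, and the response distribution from every position. They carry no further information. For a binary response, they determine the effects of all manipulations exactly when the graph satisfies a counting condition. For a three-valued response, the same question can be decided in randomised polynomial time, but is at least as hard as testing whether a symbolic determinant vanishes.

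## 1 Introduction

The Chain Event Graph describes a discrete process through the paths along which it can unfold. This makes it a natural setting for interventions whose target depends on what has already happened. Thwaites & Smith (2006) studied the *singular* manipulation, in which every path is manipulated exactly once. Its effect on a response $Y$ is

$$\pi(y\mid Do\ Int)=\sum_w \pi(w\mid w_0)\,\pi(y\mid w'), \tag{1.1}$$

where $w$ runs through the manipulated positions and $w'$ is the position to which $w$ is forced. That paper and its successors (Riccomagno & Smith, 2007; Thwaites, Smith & Riccomagno, 2010; Thwaites, 2013) take the graph as given, and evaluate the left side from observations of the idle system.

We read (1.1) in the other direction. *If we know its left side for the singular manipulations, but never see a path, what do we know about the CEG?* Each experiment gives a sum of products of unknown numbers, and it is not evident that the factors can be separated.

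For a simple CEG with no redundant edges or positions, and with generic edge probabilities, we show that every factor can be recovered, together with the destination of every edge (Theorem 1). We then ask when this suffices to predict non-singular manipulations. A binary response admits a graphical criterion (Theorem 2). For a three-valued response, any criterion checkable in deterministic polynomial time would solve a long-standing derandomisation problem (Theorem 3).

The closest causal work concerns learning joint effects from single-variable interventions. Saengkyongam & Silva (2020) assume additive Gaussian noise, and Kekić et al. (2025) an additive response mechanism. Bravo-Hermsdorff et al. (2023) use a given factorisation across regimes. These authors record the variables upstream of the response, and the first two papers allow hidden confounders. We instead assume that the CEG is causally valid. We need no additivity, record nothing upstream, and do not assume that the edges are known.

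Section 2 sets up the problem, Section 3 inverts (1.1), and Section 4 treats non-singular manipulations.

## 2 CEGs with unrecorded paths

**Example 1.** Items pass through a sealed network of switches and drop into one of $m$ bins. Each switch sends an item along one of its exits at random. The switches are grouped into banks, which are met in order, although an item may miss a bank. From a control panel we can lock each switch in one bank to an exit of our choice. We do not know where the exits lead, and cannot see which switches an item has met. We can only count the contents of the bins.

We formalise this as follows.

**Definition 1.** A *frame* consists of:

- a finite set $W$ of positions, partitioned into levels $W_1=\{w_0\},W_2,\dots,W_n$;
- a finite set $E(w)$ of labelled exits for each position $w$;
- terminals $z_1,\dots,z_m$, where $m\ge2$.

A CEG $C$ on this frame assigns to each exit $e\in E(w)$ a head $h(e)$, which is a terminal or a position in a later level than $w$. Every position must be reachable from $w_0$. The CEG is *reduced* if every position has at least two exits, and its exits have distinct heads.

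A *vertex* is a position or a terminal. We write $ch(w)$ for the set of children of $w$, and $ch(T)=\bigcup_{w\in T}ch(w)$.

The response $Y$ is the index of the terminal reached. The terminals may arise by splitting the sink $w_\infty$ according to the response. They may also be the positions of a downstream blocking set which every path meets once.

The edge probabilities $\theta_e$ are positive and sum to one over each $E(w)$. If there are no other constraints the CEG is *simple* (Thwaites & Smith, 2015). A simple CEG can be reduced by merging parallel edges and bypassing positions with one child, and no response distribution can detect these changes. **Our CEGs are simple and reduced unless we say otherwise.**

Write $r(w)=\pi(w\mid w_0)$, and let $V(u)\in\mathbb R^m$ have coordinates $\pi(y\mid u)$. Then $r(w_0)=1$, the vector $V(z_y)$ is the $y$th unit vector, and the remaining values are uniquely determined by

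$$r(u)=\sum_{w}\ \sum_{e\in E(w):\,h(e)=u}r(w)\,\theta_e,\qquad V(w)=\sum_{e\in E(w)}\theta_e\,V(h(e)). \tag{2.1}$$

A *manipulation* replaces the edge probabilities at some positions by specified ones, and its *effect* is the resulting distribution of $Y$.

Suppose that no path meets a set $U$ of positions twice, and that we force an exit $e(w)$ at each $w\in U$. Each $w\in U$ is still reached with its idle probability, and units which miss $U$ are unaffected. So the effect is

$$V(w_0)+\sum_{w\in U}r(w)\big[V(h(e(w)))-V(w)\big]. \tag{2.2}$$

This is (1.1) when every path meets $U$.

**Definition 2.** The *singular effects* of $(C,\theta)$ are the vectors (2.2) in which $U$ is a whole level. The list $S(C,\theta)$ consists of these vectors, indexed by the exits forced, together with the idle distribution $V(w_0)$.

These manipulations are singular in the sense of Thwaites & Smith (2006) once dummy positions have been inserted. Each edge which skips the level is given a one-exit position in that level, and each forced edge is subdivided so that it has its own target.

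Choose a reference exit $o(w)$ at each position, and let $x\in\mathbb R^N$ list the probabilities of the other exits. We use $x$ and $\theta$ interchangeably. The quantities $r(w)$ and $V(w)$ are polynomials in $x$ with integer coefficients, so they and $S$ are defined at every complex $x$. We call a real $x$ *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every $x$ is generic.

Put $F(x)=V(w_0)$. No path meets a level twice, so $F$ is affine in the block $x_t$ of coordinates belonging to level $t$. For $e\in E(w)\setminus\{o(w)\}$,

$$\frac{\partial F}{\partial x_e}=r(w)\big[V(h(e))-V(h(o(w)))\big]. \tag{2.3}$$

Derivatives of this kind are familiar from network polynomials (Darwiche, 2003) and policy gradients (Sutton et al., 2000).

Forcing level $t$ replaces $x_t$ by a 0–1 vector $\xi$, with effect $F+(\xi-x_t)\cdot\nabla_tF$. Take $\xi$ to be zero, and then each unit vector in turn. We find that knowing $S$ is equivalent to knowing

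$$F(x),\qquad \nabla F(x),\qquad x_t\cdot\nabla_tF(x)\quad(1\le t\le n). \tag{2.4}$$

The translation depends only on the frame. In particular $1+n+N$ experimental regimes give all of $S$, and this is at most one more than the number of edges.

**Lemma 1.** *The polynomial vector $V(w)$ involves a coordinate of $w$, and otherwise only coordinates of $w$ and of later levels. Hence a vertex $u$ can be read from the polynomial $V(u)$ without knowing $C$, and distinct vertices have distinct polynomials.*

**Proof.** The second statement follows from the first. A constant $V(u)$ identifies a terminal. Otherwise $u$ is the unique earliest position whose coordinates occur in $V(u)$.

For the first statement, work backwards through the levels. By induction the children of $w$ have distinct polynomials, so $\partial V(w)/\partial x_e=V(h(e))-V(h(o(w)))\neq0$ for $e\in E(w)\setminus\{o(w)\}$. By (2.1), no other position of the same or an earlier level is involved. $\square$

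## 3 Inverting singular manipulations

The data (2.4) give the tangent hyperplane to the graph of each coordinate $F_y$, but they do not give the point of contact $x$. A classical theorem of projective geometry says that the general fibres of the Gauss map are linear (see Griffiths & Harris, 1979). We prove the form of it that we need, which allows the competing point to lie on a different hypersurface.

**Lemma 2.** *Let $\varphi,\psi$ be polynomials in $N$ variables over $\mathbb Q$. Let $x$ be generic, and let $H$ be the Hessian of $\varphi$ at $x$.*

*(a) Suppose that $x'\in\mathbb C^N$ satisfies $\nabla\psi(x')=\nabla\varphi(x)=p$ and $x'\cdot p-\psi(x')=x\cdot p-\varphi(x)$. Then $H(x'-x)=0$.*

*(b) The gradient $\nabla\varphi$ is constant on $x+\{v\in\mathbb C^N:Hv=0\}$.*

**Proof.** (a) As $x$ is generic, differentiation in its $i$th coordinate is a derivation of the field $\mathbb Q(x)$. In characteristic zero a derivation extends to any larger field, so we obtain a derivation $D$ of $\mathbb C$. The chain rule gives $D(\varphi(x))=p\cdot Dx$ and $D(\psi(x'))=p\cdot Dx'$. Applying $D$ to the second hypothesis therefore leaves

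$$x'\cdot Dp=x\cdot Dp.$$

But $Dp$ is the $i$th column of the symmetric matrix $H$, and $i$ was arbitrary.

(b) The Hessian has its maximum rank at $x$, and so has constant rank nearby. Near $x$, the real level set of $\nabla\varphi$ is thus a connected manifold of dimension $\dim\ker H$. On this manifold the function $u\cdot\nabla\varphi(u)-\varphi(u)$ has differential $u\cdot d\nabla\varphi(u)=0$, and so is constant.

By (a) with $\psi=\varphi$, the manifold lies in the real affine space $x+\ker H$. It has the same dimension, so it is open in that space. The polynomial map $\nabla\varphi$ is therefore constant on that space and on its complexification. $\square$

For generic $x$, let $H_y$ be the Hessian of $F_y$ at $x$, and put

$$K=\{v\in\mathbb C^N:\ H_yv=0\ \text{ and }\ v_t\cdot\nabla_tF_y(x)=0\ \text{ for all }y,t\}.$$

**Proposition 1.** *Let $x$ be generic.*

*(a) If $S(C',x')=S(C,x)$ for a CEG $C'$ on the same frame and some $x'\in\mathbb C^N$, then $x'-x\in K$.*

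*(b) If $v\in K$, then $S(C,x+v)=S(C,x)$.*

**Proof.** (a) The two models agree in (2.4), so $(x'_t-x_t)\cdot\nabla_tF(x)=0$ for every $t$. Summing over $t$, we see that the hypotheses of Lemma 2(a) hold for each coordinate $y$.

(b) By Lemma 2(b), $\nabla F$ is constant on the line $x+sv$. The conditions $v_t\cdot\nabla_tF=0$ then show that the other entries of (2.4) are constant on it too. $\square$

The value of Proposition 1 is that it replaces two isolated solutions by a whole line of solutions. Along a line we can separate the factors of (2.3).

**Theorem 1.** *Let $C$ be a simple reduced CEG with generic edge probabilities $\theta$. Let $C'$ be any reduced CEG on the same frame, with any positive edge probabilities $\theta'$, and let $r',V'$ be its quantities (2.1). Then $S(C',\theta')=S(C,\theta)$ if and only if*

$$C'=C,\qquad r'(w)=r(w)\quad\text{and}\quad V'(w)=V(w)\quad\text{for all }w\in W.$$

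*Moreover, for a given $C$, each $r(w)$ and each coordinate of $V(w)$ is a rational function of the entries of $S$.*

**Proof.** Sufficiency follows from (2.2). Suppose then that the two lists agree, so that $v=x'-x\in K$. In the first two steps we work only on $C$. We write $r_s,V_s$ for the values on $C$ at $x+sv$, which are polynomials in $s$, and $r,V$ for their values at $s=0$.

*Step 1: the position probabilities.* Let $u,u'$ be distinct children of $w$. By Proposition 1(b) and (2.3),

$$r_s(w)\,\big[V_s(u)-V_s(u')\big]$$

does not depend on $s$. By Lemma 1 and genericity, one of its coordinates is non-zero. A polynomial which divides a non-zero constant is constant. So $r_s(w)=r(w)$, and it follows that $V_s(u)-V_s(u')$ is also constant.

*Step 2: the response distributions.* Fix $y$, and let $\delta(u)$ be the $y$th coordinate of $V_1(u)-V(u)$. This vanishes at the terminals, and at $w_0$ by Proposition 1(b). By Step 1 it takes a common value $c(w)$ on the children of $w$.

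For $e\in E(w)$ put $f_e=r(w)(\theta'_e-\theta_e)$. From (2.1) and Step 1, for all positions $w$ and $u$,

$$r(w)\big[\delta(w)-c(w)\big]=\sum_{e\in E(w)}f_e\,V(h(e))_y,\qquad \sum_{e:\,h(e)=u}f_e=0. \tag{3.1}$$

Suppose that $\mu=\max\delta>0$. Let $U$ be the set of vertices attaining $\mu$, and $T$ the set of their parents. The set $U$ contains neither $w_0$ nor a terminal. For $w\in T$ we have $c(w)=\mu$, so every child of $w$ lies in $U$. Hence the edges leaving $T$ are exactly the edges entering $U$, and summing (3.1) over $T$ gives

$$\sum_{w\in T}r(w)\big[\delta(w)-\mu\big]=\sum_{u\in U}V(u)_y\sum_{e:\,h(e)=u}f_e=0.$$

No term on the left is positive and each $r(w)>0$, so $T\subseteq U$. This is impossible, because an earliest member of $U$ has an earlier parent. The same argument excludes a negative minimum.

So $V_1=V$, and (3.1) becomes

$$\sum_{e\in E(w)}(\theta'_e-\theta_e)\,V(h(e))=0\qquad(w\in W). \tag{3.2}$$

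*Step 3: the edges.* Let $h'$ and $F'$ be the head map and response polynomial of $C'$. By (2.3), equation (3.2) says that

$$\sum_{e\in E(w)\setminus\{o(w)\}}v_e\,\frac{\partial F}{\partial x_e}(x)=0.$$

Now $\nabla F(x)=\nabla F'(x')$ and $r'(w)>0$. So (2.3), applied to $C'$, gives $\sum_{e\in E(w)}(\theta'_e-\theta_e)V'(h'(e))=0$. That is,

$$V'(w)=\sum_{e\in E(w)}\theta_e\,V'(h'(e)).$$

Thus $V'$ also solves the recursion (2.1) for $C'$ with the *original* probabilities $\theta$. Hence $F'(x)=V'(w_0)=F(x)$. Since $x$ is generic, $F'=F$ as polynomials.

We finish as in the proof that reduced ordered decision diagrams are canonical (Bryant, 1986). Let $e\in E(w)$ with $w\in W_t$. Choose one exit at every position of levels $1,\dots,t$, so that in $C$ a unit reaches $w$ and leaves by $e$. Substituting these choices into $F$ gives the polynomial of the vertex $h(e)$ in $C$.

By Lemma 1, altering only the choice at $w$ alters this polynomial. So the same choices must bring a unit to $w$ in $C'$, and the substitution also gives the polynomial of $h'(e)$ in $C'$. By Lemma 1, $h'(e)=h(e)$. Hence $C'=C$, and Steps 1 and 2 give $r'=r$ and $V'=V$.

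*Step 4: rationality.* Steps 1 and 2 did not use the positivity of $\theta'$, so they apply to every real $v\in K$. As $K$ is defined by real equations, the polynomials $r(w)$ and $V(w)$ are constant on all of $x+K$.

Let $k$ be the field generated over $\mathbb Q$ by the entries of $S(C,x)$. Any automorphism of $\mathbb C$ fixing $k$ takes $x$ to a point with the same list $S$, and so into $x+K$. It therefore fixes the numbers $r(w)$ and $V(w)_y$. The fixed field of all such automorphisms is $k$, so these numbers lie in $k$. The resulting expressions hold at a generic point, and so are identities of rational functions. $\square$

Generically, then, the singular experiments tell us as much as knowing the graph together with, for each position $w$, the idle two-way table of $Y$ against passage through $w$. By (2.2), forcing any other set of positions which no path meets twice adds nothing.

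The genericity assumption cannot be dropped.

**Example 2.** Let $m=2$, $p\in\{1/3,2/3\}$ and $q=1-p$. Define a three-level sub-CEG $B(p)$ as follows:

- its root $u$ leads to $u_0,u_1$ with probabilities $q,p$;
- $u_0$ leads to $c_0,c_1$ with probabilities $p,q$;
- $u_1$ leads to $c_1,c_2$ with probabilities $p,q$;
- $c_0,c_1,c_2$ lead to $z_1$ with probabilities $a,\ a+p/2,\ a+1/2$, and otherwise to $z_2$.

Take $a=\tfrac12\big[1-pq-p(p^2+q^2)\big]$, so that $\pi(z_1\mid u)=1/2$. With suitable reference exits, the derivatives (2.3) of this probability at $u,u_0,u_1,c_0,c_1,c_2$ are

$$\tfrac12(p^2+q^2),\quad \tfrac12pq,\quad \tfrac12pq,\quad pq,\quad p^2+q^2,\quad pq.$$

They are the same for both values of $p$.

Let $w_0$ lead with equal probabilities to $B(1/3)$ and $B(2/3)$. Exchanging the probabilities of the two copies preserves $F$ and $\nabla F$. It also preserves each sum $x_t\cdot\nabla_tF$, whose terms are only permuted. So $S$ is unchanged, although $r(u_1)$ in the first copy moves from $1/6$ to $1/3$.

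Stage constraints also make $\theta$ non-generic, so Theorem 1 does not cover coloured CEGs. Two statements do extend to them.

First, suppose that each stage lies within one level, and that we use only manipulations which treat the positions of a stage alike. With one set of coordinates per stage, (2.4) and the proof of Proposition 1 are unchanged. For a known graph and generic stage probabilities, the parameters compatible with the data are again the positive points of an affine space.

Second, if we may force one position while leaving the rest of its level idle, the probabilities can be recovered by an elementary argument, with no genericity. Like the start of Step 3, it uses the idea behind the performance-difference identity of Kakade & Langford (2002).

**Proposition 2.** *Let $C$ be a known CEG with any colouring. Suppose that positive $\theta,\theta'$ give the same idle response distribution, and the same effect whenever a single position is forced. Then $V'=V$. Also $r'(w)=r(w)$ unless $V$ is constant on $ch(w)$.*

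**Proof.** By (2.2), for each $e\in E(w)$,

$$r(w)\big[V(h(e))-V(w)\big]=r'(w)\big[V'(h(e))-V'(w)\big].$$

Multiply by $\theta_e$ and sum over $E(w)$. The left side vanishes, so $V'$ solves the recursion for $V$. Hence $V'=V$, and the displayed equation gives the claim about $r$. $\square$

## 4 Non-singular manipulations

We return to simple reduced CEGs with generic $\theta$. Knowing $r$ and $V$ is not always the same as knowing $\theta$. We describe the difference using a term from rigidity theory.

**Definition 3.** A *stress* is a family of real numbers $f_e$, one for each edge, such that for every position $w$ and every vertex $u$,

$$\sum_{e\in E(w)}f_e\,V(h(e))=0,\qquad \sum_{e:\,h(e)=u}f_e=0. \tag{4.1}$$

**Proposition 3.** *For generic $\theta$, the edge probabilities with the same list $S$ are exactly the positive vectors $\theta'_e=\theta_e+f_e/r(w)$, where $e\in E(w)$ and $f$ is a stress. The following are equivalent:*

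*(a) the only stress is zero;*

*(b) $S$ determines $\theta$;*

*(c) $S$ determines the effect of every manipulation;*

*(d) $S$ determines the effect of every manipulation which forces two positions.*

**Proof.** If $\theta'$ has the same list, put $f_e=r(w)(\theta'_e-\theta_e)$. Theorem 1 and (2.1) give the first equation of (4.1), and the second at every position. Summing the first over all $w$ then leaves $\sum_y\big(\sum_{h(e)=z_y}f_e\big)V(z_y)=0$, which gives the second at the terminals.

Conversely, let $f$ be a stress. Adding the coordinates of the first equation gives $\sum_{e\in E(w)}f_e=0$, so $\theta'$ sums to one at each position. By (4.1), $r$ and $V$ solve (2.1) for $\theta'$, so $S$ is unchanged.

Thus (a) implies (b). Clearly (b) implies (c), and (c) implies (d).

Now let $f$ be a non-zero stress, scaled so that $\theta'$ is positive. Choose a latest position $w$ with $f\ne0$ on $E(w)$. The vectors $V(z_y)$ are independent, so some $e\in E(w)$ with $f_e\neq0$ leads to a position. Choose such an $e$ with $u=h(e)$ as early as possible.

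The two parameters agree at all levels after that of $w$, and no other exit of $w$ with non-zero stress can lead to $u$. Hence

$$\pi'(u\mid w)-\pi(u\mid w)=f_e/r(w)\neq0.$$

Force $w$ to $u$, and force $u$ to a child $u'$. Two applications of (2.2) give the effect as

$$V(w_0)+r(w)\big[V(u)-V(w)\big]+\Big[r(u)+r(w)\big(1-\pi(u\mid w)\big)\Big]\big[V(u')-V(u)\big].$$

Only $\pi(u\mid w)$ differs between $\theta$ and $\theta'$, and $V(u')\ne V(u)$ by Lemma 1. So (d) fails. $\square$

Condition (a) says that a matrix of polynomials has full column rank, so it does not depend on which generic $\theta$ we take. When it holds we call $C$ *singularly determined*. The entries of the matrix have degree at most $n$ and can be evaluated by (2.1). Substituting random integers therefore decides the property in randomised polynomial time (Schwartz, 1980).

For a binary response no algebra is needed.

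**Theorem 2.** *Let $C$ be simple and reduced. Suppose that $m=2$, or more generally that for generic $\theta$ the vectors $V(u)$, $u\in ch(w)$, span $\mathbb R^m$ at every position $w$. Then $C$ is singularly determined if and only if*

$$|ch(T)|-m\ \ge\ \sum_{w\in T}\big(|ch(w)|-m\big)\qquad\text{for every non-empty }T\subseteq W. \tag{4.2}$$

For unconstrained generic vectors, the equivalence of this count with the absence of stresses is Whiteley's (1989) theorem on lifting pictures of polyhedra. We include a short proof, of a kind used for codes with prescribed zeros (Dau et al., 2014; Brakensiek et al., 2023), and then show that it applies to the vectors arising from a CEG.

**Proof.** When $m=2$ the spanning hypothesis follows from Lemma 1, since two distinct probability vectors span $\mathbb R^2$.

For a set $A$ of vertices, let $L(A)$ be the space of linear relations among the vectors $V(u)$ which are supported on $A$. A stress is a choice of one member of each $L(ch(w))$, with sum zero. So there is no non-zero stress exactly when the sum of these spaces is direct.

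By the spanning hypothesis, $\dim L(ch(T))=|ch(T)|-m$ for every non-empty $T$. This space contains $L(ch(w))$ for each $w\in T$. So (4.2) is necessary.

For sufficiency let $A=ch(W)$. This contains every terminal, by the spanning hypothesis at a position of the last level. We first find *some* vectors $B(u)\in\mathbb R^m$, $u\in A$, which admit no non-zero stress when used in place of the $V(u)$.

Form a matrix $R$ with columns indexed by $A$. For each $w$ take $|ch(w)|-m$ rows supported on $ch(w)$. Add rows of full support until there are $|A|-m$ rows, which is possible by (4.2) with $T=W$. Let the non-zero entries be algebraically independent.

By (4.2), any $j\geq1$ rows meet at least $j+m$ columns. So after deleting any $m$ columns, Hall's theorem gives a perfect matching of rows to columns, and the remaining square matrix is non-singular.

Let $B(u)$ list the $u$th coordinates of a basis of the $m$-dimensional space $\ker R$. The relations among the $B(u)$ form the row space of $R$. No non-zero member of this row space is supported on $m$ columns, so any $m$ of the $B(u)$ are independent. The relations supported on $ch(w)$ therefore have dimension $|ch(w)|-m$, and are spanned by the rows taken for $w$. All rows of $R$ are independent, so $B$ admits no non-zero stress.

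The absence of non-zero stresses is a Zariski-open condition on $B$. It is preserved by an invertible linear map of $\mathbb R^m$. It is also preserved by multiplying any $B(u)$ by a non-zero scalar, since we can divide the $f_e$ on edges into $u$ by that scalar. After a small perturbation we can thus arrange that the terminals receive the unit vectors, and that the coordinates of every other $B(u)$ sum to one. So the condition holds on a non-empty Zariski-open subset of the affine space $\mathcal A$ of families normalised in this way.

Finally, consider the map $x\mapsto(V(u))_{u\in A}$ into $\mathcal A$. Its Jacobian is block triangular. The diagonal block for $w$ has columns $V(h(e))-V(h(o(w)))$, and at generic $x$ these span the vectors with coordinate sum zero. So the image contains an open subset of $\mathcal A$. Hence some $x$, and therefore every generic $x$, admits no non-zero stress. $\square$

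Condition (4.2) can be checked by bipartite matching. Make $|ch(w)|-m$ copies of each position $w$, and $m$ further copies of one chosen position. By Hall's theorem, (4.2) holds exactly when, for each choice, the copies can be matched to distinct children.

**Example 3.** Take $m=2$. If every position has two exits, then (4.2) holds. If two positions have three children in common, it fails. It also fails for three positions with children $\{a,b,c\}$, $\{a,b,d\}$ and $\{a,c,d\}$, although no two of them violate it.

In the machine example of Thwaites & Smith (2006), drop the stage constraint and record only whether a good product results. Three positions have three exits, and the rest have two. Any two of the three have at least four children between them, and all three have six. So this graph is singularly determined.

When $m=3$, a position with two exits confines its vector to the plane spanned by those of its children. The spanning hypothesis can then fail, and the problem changes character.

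**Theorem 3.** *Let $M$ be a square matrix whose entries are $0$, $1$ or indeterminates $t_1,\dots,t_k$. In polynomial time we can construct a simple reduced CEG, with three terminals and four levels, which is singularly determined if and only if $\det M$ is not the zero polynomial. Every root-to-terminal path of this CEG meets every level.*

**Proof.** We may assume that every $t_l$ occurs, and that $M$ has no zero row or column. (If it has one, replace $M$ by the $2\times2$ matrix of ones.) Put $t_0=1$.

*Step 1: a network which computes $M\lambda$.* Let $b_1,b_2,b_3$ be the unit vectors of $\mathbb R^3$. Let $p_0=(1,1,1)$, and $p_l=(t_l,1,s_l)$ for $l\ge1$, where the $t_l$ are given real values and the $s_l$ are arbitrary.

We build a directed multigraph $\Gamma$ whose arcs are labelled by these vectors. A *circulation* makes each arc carry a multiple of its label, so that inflow equals outflow at every node. There is a ground node $G$, where conservation follows from conservation elsewhere.

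For each non-zero entry $M_{ij}=t_l$, take three nodes $\alpha,\beta,\gamma$ and the following arcs.

| Arc | $\alpha\to G$ | $\beta\to\alpha$ | $\gamma\to\alpha$ | $G\to\beta$ | $\beta\to G$ | $G\to\gamma$ | $\gamma\to G$ |
|---|---|---|---|---|---|---|---|
| Label | $p_0$ | $b_2$ | $b_3$ | $p_l$ | $b_3$ | $p_0$ | $b_2$ |

Add an input arc into $\alpha$, and an output arc from each of $\beta$ and $\gamma$, all labelled $b_1$.

Suppose that the input carries $\lambda b_1$. Conservation at $\alpha$ gives its other three arcs the multiplier $\lambda$. Conservation at $\beta$ and $\gamma$ then has a unique solution. In it, the output of $\beta$ carries $t_l\lambda b_1$ and the output of $\gamma$ carries $\lambda b_1$.

Chain together the triples of column $j$, using the output of each $\gamma$ as the next input. The first input comes from $G$, with multiplier $\lambda_j$, and the last $\gamma$-output returns to $G$. Send the $\beta$-outputs of row $i$ to a new node $\rho_i$. Conservation at $\rho_i$ says that $\sum_jM_{ij}\lambda_j=0$. So the space of circulations is isomorphic to $\ker M$.

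*Step 2: the CEG.* We list the levels from last to first.

- Level 4 has a position for each label, and two positions $q_a^+,q_a^-$ for each arc $a$. Each has the three terminals as its children.
- Level 3 has two pairs of positions, $P_a^+$ and $P_a^-$, for each arc $a$. Both members of $P_a^\pm$ have as children $q_a^\pm$ and the position for the label of $a$.
- Level 2 has a position $g_a$ for each arc, with children $P_a^+\cup P_a^-$. It also has a position for each node of $\Gamma$. The children of a node are the members of $P_a^+$ for each arc entering it, and of $P_a^-$ for each arc leaving it.
- The root has all of level 2 as its children.

This CEG is reduced and has polynomial size. Give it generic edge probabilities.

The vectors $V$ at the label positions are generic points of the projective plane. A linear change of coordinates and separate rescalings bring them to the form $b_1,b_2,b_3,p_0,\dots,p_k$ above, without changing the dimension of the space of circulations. The resulting $(t_1,\dots,t_k)$ is the image of a generic point under a dominant rational map over $\mathbb Q$, so its coordinates are algebraically independent.

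*Step 3: stresses are circulations.* A stress vanishes on the exits of levels 3 and 4, because the children of each such position have independent vectors. It vanishes on the exits of the root, because each level 2 position has only one incoming edge.

Let the arc $a$ have label position $p$. The two vectors of $P_a^\pm$ form a basis of the plane spanned by $V(p)$ and $V(q_a^\pm)$. These two planes meet in the line spanned by $V(p)$. So the solutions of the first equation of (4.1) at $g_a$ are parametrised by one number $\lambda_a$: the edges into $P_a^+$ contribute $-\lambda_aV(p)$, and those into $P_a^-$ contribute $\lambda_aV(p)$.

Each level 3 position has exactly one further incoming edge, which must carry the opposite stress. Thus $a$ contributes $\lambda_aV(p)$ to the equation at its head node, and $-\lambda_aV(p)$ to the equation at its tail node. The remaining equations of (4.1) are precisely conservation in $\Gamma$.

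The stresses therefore form a space isomorphic to $\ker M$ at algebraically independent values of the $t_l$. This space is zero exactly when $\det M$ is not the zero polynomial. $\square$

Deciding whether such a determinant vanishes is a standard form of the problem of Edmonds (1967). A deterministic polynomial-time solution would imply major circuit lower bounds (Kabanets & Impagliazzo, 2004). By Theorem 3, so would any efficiently checkable extension of (4.2) to all simple CEGs with a three-valued response.

## 5 Experiments on CEGs and Bayesian Networks

The freedom to choose a different exit at each position matters for these results. Consider the Bayesian Network in which independent binary variables $X_1,X_2$ are the parents of a binary $Y$. Add to each $\pi(Y=1\mid x_1,x_2)$ the same small multiple of

$$\frac{(-1)^{x_1+x_2}}{\pi(x_1)\,\pi(x_2)}.$$

This changes the joint effects of $X_1$ and $X_2$. It changes neither the idle distribution of $Y$ nor the effect of setting either variable to a fixed value. But it is detected by the singular manipulation which sets $X_2$ equal to the unrecorded value of $X_1$. So the finer manipulations of a CEG are also more informative experiments.

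Our results require that every position can be manipulated, and they concern exact distributions. We have not bounded the sample sizes needed, which may be large near exceptional points such as that of Example 2. Nor have we settled whether Theorem 1 holds for generic parameters of a coloured CEG when whole levels must be forced. For coloured CEGs we have only the two statements at the end of Section 3.

Within these limits, expression (1.1) loses remarkably little. In a simple reduced CEG on a known frame, its left sides and the idle response distribution generically determine both the graph and every factor on its right.
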